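# On the Size-Free Depth of GNNs Solving p-order and Symmetric-Norm Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are universal for $p$-order cone programs of a fixed size, for every $p\ge1$. We determine when the number of layers can also be independent of the size. We study the programs $\min\{\|Ax-b\|:\|x\|\le1\}$ with $\|A\|\le1$ and $\|b\|\le1$, and let the width and weights of the network depend on the size. For the $\ell_p$ norm, the best worst-case additive error in the optimal value at depth $T$ is $\Theta(\min\{1,\,p^2/((p-1)T)\})$, with absolute constants. In particular, no fixed depth achieves small error for $p=1$ or $p=\infty$.

For general norms invariant under permutations and sign changes, we prove a dichotomy: *the error is $\Theta(1/T)$ if the norm and its dual both satisfy Hardy's inequality, and it is at least $1/192$ at every depth otherwise*. We also find the rate for every pair of different cone orders, for networks in which edge weights enter linearly. Finally, we give a norm for which depth $O(1/\varepsilon)$ suffices at every size, although no deterministic algorithm reaches small error with a size-independent number of matrix–vector products.

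## 1 Introduction

A GNN can treat an optimization problem as a graph of variables and constraints. Chen et al. (2022) proved that such networks approximate the feasibility, value and solution of linear programs. The SOCP-GNN of Anonymous (n.d.) extends this guarantee to second-order cone programs, and then to $p$-order and mixed-order cone programs for all orders in $[1,\infty]$.

These proofs run the Weisfeiler–Lehman (WL) test until it stabilizes, so their depth grows with the program. They also treat all cone orders alike. We show that the orders behave very differently at bounded depth. For normalized residual-minimization programs, defined in Section 3, our contributions are as follows.

▷ We bound the error at depth $T$ by $40/T$ times a product of two Hardy constants, for arbitrary symmetric norms (Theorem 1).

▷ We construct pairs of programs showing that, for a single norm, the error either decays like $1/T$ or does not tend to zero. For $\ell_p$, the bounds match in both $p$ and $T$ (Theorems 2 and 3).

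▷ We determine the SOCP-GNN rate for all mixed orders (Theorem 4 and Table 1).

▷ We show that the general upper bound cannot be obtained by unrolling a deterministic algorithm at bounded width (Theorem 5).

| | $q=1$ | $1<q<\infty$ | $q=\infty$ |
|---|---|---|---|
| $p=1$ | $\infty$ | $\varepsilon^{-\max(2,\,q/(q-1))}$ | $\infty$ |
| $1<p<\infty$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-\max(2,p)}$ |
| $p=\infty$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\infty$ |

Table 1: SOCP-GNN depth that is necessary and sufficient to approximate the normalized program $\min\{\|Ax-b\|_q:\|x\|_p\le1\}$ within a small $\varepsilon$ at all sizes. Constants depend on $p$ and $q$.

## 2 Related Work

**WL-based expressivity.** Averaging a solution over stable color classes underlies the LP reduction of Grohe et al. (2014) and the universality theorems above. Qian & Morris (2026) study the corresponding question for semidefinite programs. We average over classes that have not stabilized and bound the resulting error.

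**Depth bounds.** Li et al. (2024) obtain polylogarithmic depth for packing and covering LPs. Li et al. (2025) obtain constant depth for almost all sparse binary LPs. Kuhn et al. (2016) prove locality lower bounds for distributed covering problems. These results do not address the dependence on a cone.

**Bilinear games.** The $O(1/T)$ methods of Nemirovski (2004) and Nesterov (2005) need strongly convex regularizers on both sides. They give size-free constants when $1<p\le2\le q<\infty$. For a single order this covers only $p=2$, where the rate $1/T$ is classical.

Karmarkar et al. (2026) and Kornowski & Shamir (2024) determine the deterministic matrix–vector complexity of zero-sum and linear-separation games up to logarithms. Tsuchiya (2026) gives a query lower bound for matrix games that grows with their size. Such lower bounds do not apply to unrestricted width, since one layer can perform arbitrarily many products. Our corner $(1,\infty)$ has a relative in Gensbittel et al. (2022), where finitely many orders of belief fail to determine game values.

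**Sources of our tools.** Theorem 2 parallels the characterization of unconditionality of the Haar system by Boyd indices (Lindenstrauss & Tzafriri, 1979). The link between Hardy's inequality and dilations is due to Boyd (1969). Lemma 3 resembles the pathwise martingale inequalities of Beiglböck & Siorpaes (2015) and the damping factors of Jones (1983). Our examples use bounded flows on nonamenable graphs (Block & Weinberger, 1992), chain matrices (Nemirovski, 1992; Kornowski & Shamir, 2024), and partial coloring (Beck & Fiala, 1981).

## 3 Problem Definition and Open Issues

A *symmetric norm* $X$ is a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $\|e_1\|_X=1$. It restricts to every $\mathbb R^n$ and is monotone in the absolute values of the coordinates. Its dual $X^*$ is also symmetric. We write $p'$ for the exponent conjugate to $p$.

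For symmetric norms $X,Y$, consider

$$\operatorname{val}(A,b)=\min_{x,\tau}\ \tau\quad\text{s.t.}\quad \|Ax-b\|_Y\le\tau,\qquad \|x\|_X\le1. \tag{1}$$

Let $\mathcal I_{m,n}$ be the compact set of *normalized* programs: those with $A\in\mathbb R^{m\times n}$, $\|A\|_{X\to Y}\le1$ and $\|b\|_Y\le1$. Their values lie in $[0,1]$. For $X=Y=\ell_p$, problem (1) is a $p$-order cone program with two cones.

**Open issue:** For which cones does a fixed number of layers give a prescribed accuracy at every size, and how many layers are needed?

## 4 Methodology

### 4.1 Graph Representation and Message Passing

We use the SOCP-GNN architecture unchanged, adding the redundant bounds $-1\le x_j\le1$ and $0\le\tau\le2$ to (1). Each variable has a node. Each cone has a major node, joined to one minor node per row. Row $i$ of the first cone has feature $-b_i$ and is joined to $x_j$ with weight $A_{ij}$. The rows of the second cone encode the identity matrix. The major nodes have features $0$ and $1$, and the first is joined to $\tau$.

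One layer passes messages from variables to constraints, from minor to major nodes, from major to minor nodes, and from constraints to variables, in that order. Each aggregate has the form $\sum_v w_{uv}f(z_v)$, where $w_{uv}$ is an edge weight and $z_v$ is a node state. The readout uses the sum of the final states of each node type. A node-level readout also uses that node's state. All learnable maps are arbitrary continuous functions.

An *edge-aware* network may instead sum $f(z_v,w_{uv})$ over the edges of nonzero weight. This class contains the SOCP-GNNs.

### 4.2 Color Refinement as a Filtration

Give row $i$ of $A$ the color $\rho_0(i)=b_i$, and give all columns one color $\chi_0$. For $t\ge1$, put

$$\rho_t(i)=\Big(\rho_{t-1}(i),\ \Big(\sum_{j:\chi_{t-1}(j)=c}A_{ij}\Big)_c\Big),\qquad
\chi_t(j)=\Big(\chi_{t-1}(j),\ \Big(\sum_{i:\rho_t(i)=c}A_{ij}\Big)_c\Big).$$

*Edge-aware refinement* records the multiset of pairs (weight, color) of a node's neighbors in place of these sums. Two programs are *$T$-equivalent* if they have the same histograms of $\rho_T$ and $\chi_T$.

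Let $P_t$ and $R_t$ average over the classes of $\chi_t$ and $\rho_t$, respectively. They form two increasing sequences of orthogonal projections. Each is an average of permutation matrices, so it contracts every symmetric norm. By the definition of the colors,

$$AP_{t-1}=R_tAP_{t-1},\qquad R_tA=R_tAP_t,\qquad R_tb=b\qquad(t\ge1). \tag{2}$$

Set $D_t=P_t-P_{t-1}$ and $\Delta_t=R_{t+1}-R_t$. For $s,t\ge1$,

$$\Delta_sAD_t=0\quad\text{unless } s\in\{t-1,t\}. \tag{3}$$

The first identity in (2) handles $s\ge t+1$, and the second handles $s\le t-2$.

**Remark 1 (Insight of the Analysis).** The vectors $P_tx$ form a martingale, and $A$ is bidiagonal on martingale differences. We will bound one of its two diagonals by martingale maximal functions. Hardy's inequality controls these functions in any symmetric norm.

## 5 Depth Complexity of SOCP-GNNs

### 5.1 Basic Definitions

**Definition 5.1 (Size-free error).** Let

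$$E_T(X,Y)=\sup_{m,n}\ \inf_F\ \max_{I\in\mathcal I_{m,n}}|F(I)-\operatorname{val}(I)|,$$

where $F$ ranges over SOCP-GNNs with $T$ layers and any width. Write $E_T(X)=E_T(X,X)$.

**Definition 5.2 (Hardy constant).** On $\mathbb R^n$, let $(H_nx)_k=(x_1+\dots+x_k)/k$. Put

$$h(X)=\sup_n\|H_n\|_{X\to X}\in[1,\infty].$$

Hardy's inequality gives $h(\ell_p)=p'$ for $1<p<\infty$ (Hardy et al., 1952). Directly, $h(\ell_1)=\infty$ and $h(\ell_\infty)=1$.

### 5.2 Approximation at Finite Depth

**Theorem 1.** *For all symmetric norms $X,Y$ and all $T\ge1$,*

$$E_T(X,Y)\le\frac{40\,h(X)\,h(Y^*)}{T}.$$

*Moreover, for each $m,n$, some depth-$T$ SOCP-GNN outputs, on every program in $\mathcal I_{m,n}$, a point $x$ with $\|x\|_X\le1$ and $\|Ax-b\|_Y\le\operatorname{val}(A,b)+80\,h(X)h(Y^*)/T$.*

The proof is in Appendix B. It requires no smoothness, strict convexity or separability of the norms.

### 5.3 Limits of Size-Free Universality

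**Theorem 2 (Dichotomy).** *For every symmetric norm $X$ and every $T\ge1$:*

1. *$E_T(X)\ge1/(96T)$.*
2. *If $\max\{h(X),h(X^*)\}\ge4T+8$, then $E_T(X)\ge1/192$.*

*Thus $E_T(X)=\Theta_X(1/T)$ if both Hardy constants are finite, and $E_T(X)\ge1/192$ for all $T$ otherwise. The same conclusions hold for edge-aware networks.*

**Theorem 3 ($p$-order cones).** *There is an absolute constant $c>0$ such that, for all $p\in[1,\infty]$ and $T\ge1$,*

$$c\min\{1,pp'/T\}\le E_T(\ell_p)\le40\min\{1,pp'/T\}.$$

*Here $pp'=p^2/(p-1)$, interpreted as $\infty$ at both endpoints. The same bounds hold for edge-aware networks.*

Both proofs are in Appendix C. Each lower bound comes from two programs that receive the same output. It therefore also obstructs approximation in probability, under the uniform measure on that pair.

**Remark 2 (The Endpoints).** For $p\in\{1,\infty\}$, the hard programs have $O(3^T)$ rows and columns. The proof of Theorem 1 uses only $H_m$ and $H_n$, and $\|H_n\|_{\ell_1\to\ell_1}\le1+\ln n$. Hence, at a sufficiently small fixed error, depth $\Theta(\log N)$ is necessary and sufficient for programs with $m,n\le N$.

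## 6 Mixed Orders and the Role of Width

Intermediate rates appear when the two cones have different orders.

**Theorem 4.** *For SOCP-GNNs, with constants depending only on $p$ and $q$,*

$$E_T(\ell_p,\ell_q)\asymp\begin{cases}
T^{-1},&1<p\le\infty,\ 1\le q<\infty,\\
T^{-1/\max(2,q')},&p=1,\ 1<q<\infty,\\
T^{-1/\max(2,p)},&1<p<\infty,\ q=\infty,\\
1,&(p,q)\in\{(1,1),(1,\infty),(\infty,\infty)\}.
\end{cases}$$

The proof is in Appendix D.

Let $x^\downarrow$ be the decreasing rearrangement of $|x|$. Our last result concerns the sorted $\ell_1$ norm

$$\|x\|_\Lambda=\sum_i(\sqrt i-\sqrt{i-1})\,x_i^\downarrow=\int_0^\infty\#\{i:|x_i|>s\}^{1/2}\,ds. \tag{4}$$

**Theorem 5.** *Let $X=Y=\Lambda$. Then $E_T(\Lambda)\le240/T$. However, for every $K$ there are sizes $m,n$ with the following property. Every deterministic algorithm that receives $b$ and accesses $A$ through at most $K$ products with $A$ or $A^\top$ misestimates the value of some program in $\mathcal I_{m,n}$ by at least $1/128$. In particular, SOCP-GNNs of bounded depth and bounded width cannot have error below $1/128$ at all sizes.*

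The proof is in Appendix E. Since $\Lambda$ is polyhedral, the failure at $p=1$ and $p=\infty$ is not explained by polyhedrality.

## 7 Conclusions, Limitations, and Future Works

For normalized programs of the form (1) with one symmetric norm, universality holds at size-free depth exactly when the norm and its dual satisfy Hardy's inequality. Among $p$-order cones, this means $1<p<\infty$.

The lower bounds apply to any class containing these programs. The upper bounds are proved only for (1), and give no useful estimate of the width. The mixed-order lower bounds use linear edge weights, and we do not know all the mixed-order rates for edge-aware networks. For a general norm, we also leave open how the optimal constant depends on the two Hardy constants.

## References

Anonymous. On the universality and complexity of GNN solving second-order cone programs. Manuscript under double-blind review, n.d.

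J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

M. Beiglböck and P. Siorpaes. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 21, 2015.

D. Blackwell and L. Dubins. A converse to the dominated convergence theorem. *Illinois J. Math.*, 7, 1963.

J. Block and S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. *J. Amer. Math. Soc.*, 5, 1992.

D. Boyd. Indices of function spaces and their relationship to interpolation. *Canad. J. Math.*, 21, 1969.

Z. Chen, J. Liu, X. Wang, J. Lu, and W. Yin. On representing linear programs by graph neural networks. arXiv:2209.12288, 2022.

F. Gensbittel, M. Pęski, and J. Renault. Value-based distance between information structures. *Theoretical Economics*, 17, 2022.

M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.

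G. Hardy, J. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

P. Jones. $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. *Acta Math.*, 150, 1983.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024 (revised version).

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 1979.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 63, 2016.

Q. Li, T. Ding, L. Yang, M. Ouyang, Q. Shi, and R. Sun. On the power of small-size graph neural networks for linear programming. *NeurIPS*, 2024.

Q. Li, M. Ouyang, T. Ding, Y. Wang, Q. Shi, and R. Sun. Towards explaining the power of constant-depth graph neural networks for structured linear programming. *ICLR*, 2025.

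J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 8, 1992.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15, 2004.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.

T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.

## A From Colors to Networks

**Lemma 1.** *Two programs of the same size receive equal scalar outputs from all depth-$T$ SOCP-GNNs if and only if they are $T$-equivalent. On a given equivalence class, any function of $\chi_T(j)$ can be realized as the output at $x_j$. Programs that are $T$-equivalent under edge-aware refinement receive equal scalar outputs from all depth-$T$ edge-aware networks.*

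*Proof.* Fix a network. By induction, after layer $t$, the state of row $i$ is determined by $\rho_t(i)$ and the two color histograms. The states of $x_j$ and its identity row are determined by $\chi_t(j)$ and the histograms. The remaining states depend only on the histograms. Equivalent programs therefore have equal readouts. This argument applies to both models.

Conversely, only finitely many colors occur in two given programs. If the column states are one-hot encodings of $\chi_{t-1}$, the aggregate at row $i$ lists the sums defining $\rho_t(i)$. A continuous interpolating map turns this list and the old state into a one-hot encoding of $\rho_t(i)$. The identity rows learn their cone from their major node and send zero. The column update then produces $\chi_t$ in the same way. The readout sees both histograms, and at $x_j$ it sees $\chi_T(j)$. ∎

Let $\operatorname{val}_T(I)$ be the value of (1) with $x$ restricted to the range of $P_{T-1}$.

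**Lemma 2.** *Suppose $\operatorname{val}_T\le\operatorname{val}+\theta$ on $\mathcal I_{m,n}$, and let $\zeta>0$. Then a depth-$T$ SOCP-GNN approximates $\operatorname{val}$ uniformly within $\theta/2+\zeta$. Another always outputs a point of the unit ball with residual norm at most $\operatorname{val}+\theta+2\zeta$.*

*Proof.* Reorder two $T$-equivalent programs so that their colors agree at every index. Their right-hand sides then agree, and their matrices agree on the range of $P_{T-1}$. Thus $\operatorname{val}_T$ is constant on each equivalence class. By Lemma 1, some network $G_I$ outputs a restricted minimizer throughout the class of $I$.

Put $c_I=\operatorname{val}_T(I)-\theta/2$. Let $U_I$ consist of the programs $J=(A,b)\in\mathcal I_{m,n}$ satisfying

$$|\operatorname{val}(J)-c_I|<\theta/2+\zeta,\qquad \|G_I(J)\|_X<1+\zeta,\qquad \|AG_I(J)-b\|_Y<\operatorname{val}(J)+\theta+\zeta.$$

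This set is relatively open and contains the class of $I$.

Networks of depth $T$ can be run in parallel and combined by any continuous readout. For each $J\notin U_I$, Lemma 1 gives a network $f_J$ with $f_J(I)=0$ and $f_J(J)=2$. Finitely many of the sets $\{|f_J|>1\}$ cover the compact complement of $U_I$. Summing over these, the network $(1-\sum f_J^2)_+$ equals $1$ at $I$ and vanishes outside $U_I$.

Finitely many such networks have positive sum everywhere. Normalizing them gives networks $\lambda_k\ge0$ with $\sum_k\lambda_k=1$, where $\lambda_k$ vanishes outside $U_{I_k}$. By convexity, $\sum_k\lambda_kc_{I_k}$ and $(1+\zeta)^{-1}\sum_k\lambda_kG_{I_k}$ have the stated properties. ∎

## B Proof of Theorem 1

We use Grothendieck's inequality, with the bound $K_G<1.783$ of Krivine (1979). For a real matrix $M$ and vectors $\mathbf a_i,\mathbf b_j$ in a Euclidean unit ball,

$$\Big|\sum_{ij}M_{ij}\langle\mathbf a_i,\mathbf b_j\rangle\Big|\le K_G\max_{\sigma_i,\sigma'_j=\pm1}\sum_{ij}M_{ij}\sigma_i\sigma'_j.$$

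### B.1 A Pointwise Bound

**Lemma 3.** *Let $x_0,\dots,x_N$ be real numbers. Put*

$$d_s=x_s-x_{s-1},\qquad V_s=2x_s^2+14\max_{t\le s}x_t^2,\qquad \mu_s=\frac{8x_{s-1}}{V_{s-1}}\,d_s,$$

*with $\mu_s=0$ when $V_{s-1}=0$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables of mean $1/4$, and set $u_t=d_t\prod_{s=t+1}^N(1+\xi_s\mu_s)$. Then*

$$\mathbb E\sum_{t=1}^Nu_t^2\le16\max_{t\le N}x_t^2.$$

*Proof.* Let $W_s$ be the expectation on the left with $N$ replaced by $s$. Independence gives $W_0=0$ and

$$W_s=W_{s-1}(1+\mu_s/2+\mu_s^2/4)+d_s^2.$$

We show that $W_s\le V_s$ by induction. If $V_{s-1}=0$, then $W_s=d_s^2=x_s^2\le V_s$. Otherwise, the factor in parentheses is positive and $V_{s-1}\ge16x_{s-1}^2$, so

$$\begin{aligned}
W_s&\le V_{s-1}+4x_{s-1}d_s+\frac{16x_{s-1}^2}{V_{s-1}}d_s^2+d_s^2\\
&\le V_{s-1}+4x_{s-1}d_s+2d_s^2=2x_s^2+14\max_{t<s}x_t^2\le V_s.
\end{aligned}$$

Finally, $V_N\le16\max_{t\le N}x_t^2$. ∎

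### B.2 Bounding One Diagonal

**Lemma 4.** *If $\|A\|_{X\to Y}\le1$, then for all $x,y$ and $N\ge1$,*

$$\sum_{t=1}^N|\langle\Delta_ty,AD_tx\rangle|\le39\,h(X)h(Y^*)\,\|x\|_X\|y\|_{Y^*}.$$

*Proof.* Let $x_t=P_tx$ and $y_t=R_{t+1}y$. Define the coordinatewise maxima $\bar x=\max_{0\le t\le N}|x_t|$ and $\bar y=\max_{0\le t\le N}|y_t|$.

Take independent fair bits $\beta_2,\dots,\beta_{2N+3}$, and put $\xi_k=\beta_k(1-\beta_{k+1})$. Each $\xi_k$ has mean $1/4$, and $\xi_k\xi_{k+1}=0$. The even-indexed variables are independent, as are the odd-indexed variables.

Apply Lemma 3 in every coordinate of $(x_t)$, using the variables $\xi_{2s}$, to obtain random vectors $u_t$. Apply it to $(y_t)$, using the variables $\xi_{2s+1}$, to obtain $v_t$. Coordinatewise,

$$\mathbb E\sum_tu_t^2\le16\bar x^2,\qquad \mathbb E\sum_tv_t^2\le16\bar y^2. \tag{5}$$

Telescoping the product defining $u_t$ gives

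$$u_t=D_tx+\sum_{s>t}\xi_{2s}\,a_{t,s}\,D_sx,$$

where the coordinatewise multiplier $a_{t,s}$ is constant on the classes of $\chi_{s-1}$. The term with index $s$ therefore lies in the range of $D_s$. Likewise, $v_t$ equals $\Delta_ty$ plus, for each $s>t$, the product of $\xi_{2s+1}$ and a vector in the range of $\Delta_s$.

Assign position $2s$ to $D_s$ and position $2s+1$ to $\Delta_s$. By (3), only adjacent positions contribute to $\langle v_t,Au_t\rangle$. Every pair $(k,k+1)$ with $k\ge2t+2$ carries the factor $\xi_k\xi_{k+1}=0$. The pair $(2t+1,2t+2)$ carries the factor $\xi_{2t+2}$. Hence, on the event $\xi_{2t+2}=0$, which has probability $3/4$,

$$\langle v_t,Au_t\rangle=\langle\Delta_ty,AD_tx\rangle. \tag{6}$$

Now form Euclidean vectors indexed by the pairs $(t,\beta)$:

$$\mathbf a_i=\frac{\big(\sigma_{t,\beta}\sqrt{\Pr(\beta)}\,(v_t)_i\big)_{t,\beta}}{4\bar y_i},\qquad
\mathbf b_j=\frac{\big(\sqrt{\Pr(\beta)}\,(u_t)_j\big)_{t,\beta}}{4\bar x_j}.$$

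Here $\sigma_{t,\beta}$ is the sign of $\langle v_t,Au_t\rangle$, and $0/0=0$. By (5), these vectors have length at most $1$. Apply Grothendieck's inequality to $M_{ij}=16\bar y_iA_{ij}\bar x_j$. Since the norms ignore signs, we obtain

$$\mathbb E\sum_t|\langle v_t,Au_t\rangle|\le16K_G\|\bar x\|_X\|\bar y\|_{Y^*}. \tag{7}$$

It remains to apply the classical maximal estimate (Blackwell & Dubins, 1963), whose proof we recall. Fix $k$, put $\lambda=\bar x_k^\downarrow$, and let $S=\{j:\bar x_j\ge\lambda\}$. Split $S$ according to the first $t$ with $|(x_t)_j|\ge\lambda$. Each part is a union of classes of $\chi_t$, on each of which the average of $|x|$ is at least $\lambda$. As $|S|\ge k$,

$$\bar x_k^\downarrow\le\frac1{|S|}\sum_{j\in S}|x_j|\le(H_nx^\downarrow)_k.$$

Thus $\|\bar x\|_X\le h(X)\|x\|_X$, and similarly $\|\bar y\|_{Y^*}\le h(Y^*)\|y\|_{Y^*}$. Combine (6) and (7), and use $\frac43\cdot16K_G<39$. ∎

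### B.3 Completing the Proof

For $T=1$, output the value $1/2$ and the point $0$. Let $T\ge2$, and let $x$ solve (1). By (2), for $t\ge1$,

$$AP_tx-b=R_t(Ax-b)+\Delta_tAD_tx.$$

The point $\hat x=\frac1{T-1}\sum_{t=1}^{T-1}P_tx$ lies in the unit ball and in the range of $P_{T-1}$. Averaging the identity gives

$$\operatorname{val}_T-\operatorname{val}\le\frac1{T-1}\sup_{\|y\|_{Y^*}\le1}\sum_{t=1}^{T-1}|\langle\Delta_ty,AD_tx\rangle|. \tag{8}$$

By Lemma 4, this is at most $78\,h(X)h(Y^*)/T$. Lemma 2 with a small $\zeta$ proves both assertions. ∎

## C Proof of Theorems 2 and 3

### C.1 Hard Pairs and Duality

**Definition C.1.** A *hard pair* for $(X,Y)$, of depth $T$ and gap $\varepsilon>0$, consists of normalized programs $(A_0,b)$ and $(A_1,b)$ with two properties. First, their colors $\rho_T,\chi_T$ agree at every index. Second, there are vectors $x,y$ with

$$\|x\|_X\le1,\quad A_0x=b,\qquad \|y\|_{Y^*}\le1,\quad A_1^\top y=0,\quad\langle b,y\rangle=\varepsilon.$$

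The pair is *edge-aware* if the edge-aware colors agree.

The first program has value $0$. The second has value at least $\varepsilon$, since $\langle y,b-A_1x'\rangle=\varepsilon$ for every $x'$. By Lemma 1, a hard pair forces error at least $\varepsilon/2$ in the corresponding model.

**Lemma 5.** *A hard pair for $(X,Y)$ of depth $T+1$ and gap $\varepsilon$ yields one for $(Y^*,X^*)$ of depth $T$ and gap $\varepsilon/4$. If the first is edge-aware, so is the second.*

*Proof.* Let $\nu=\|b\|_Y\in[\varepsilon,1]$. For $\eta\in\{0,1\}$, put

$$A'_\eta=\frac12\begin{pmatrix}b^\top/\nu\\ A_{1-\eta}^\top\end{pmatrix},\qquad b'=\frac{\varepsilon}{2\nu}e_1,\qquad x'=y,\qquad y'=\frac12\begin{pmatrix}\nu\\-x\end{pmatrix}.$$

The triangle inequality gives the required norm bounds. Direct calculation gives $A'_0x'=b'$, $(A'_1)^\top y'=0$ and $\langle b',y'\rangle=\varepsilon/4$.

For $t\le T$, we claim three facts about the new round-$t$ colors. The color of an old column $j$ is a function of $\chi_t(j)$. The color of an old row $i$ is a function of $\rho_{t+1}(i)$. These functions, and the color of the added row, are the same in both programs.

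This is clear for $t=0$. In the inductive step, an old column aggregates functions of $\rho_t$, and $\chi_t$ records that aggregate. The added row sees identical weights and colors in both programs. An old row aggregates functions of $\chi_t$, together with one edge of weight $b_i/(2\nu)$. All of this is recorded by $\rho_{t+1}(i)$. The argument applies to either refinement. ∎

### C.2 Hiding a Closed Component

Write $\mathbf 1_M\otimes f$ for $M$ disjoint copies of a vector $f$. Such a vector has a norming functional of the form $\mathbf 1_M\otimes g$: average any norming functional over permutations of the copies.

**Lemma 6.** *For every symmetric norm $X$, integers $J\ge1$ and $L\ge2$, and nonzero $f\in\mathbb R^k$, there is an edge-aware hard pair for $(X,X)$ of depth $JL-1$ and gap*

$$\frac{\|\mathbf 1_{2L-1}\otimes f\|_X}{6L\,\|\mathbf 1_{2L3^J}\otimes f\|_X}.$$

*It has at most $2kL3^J$ rows and columns.*

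*Proof.* **Construction.** Take the infinite directed tree in which every vertex has two incoming and two outgoing arcs. Let $\Gamma_1$ consist of its radius-$J$ ball around a vertex $v$, together with a separate vertex $u$ carrying two loops. Obtain $\Gamma_0$ by exchanging heads: the two arcs entering $v$ now enter $u$, and the two loops become arcs from $u$ to $v$.

In both graphs, replace every arc by a directed path of $L$ arcs. Each graph now has $M=2L3^J$ arcs and $M$ vertices. Let $B_\eta$ be the vertex–arc incidence matrix of $\Gamma_\eta$, with $+1$ at tails and $-1$ at heads, and with the rows of the leaves deleted. Put

$$A_\eta=\tfrac14B_\eta\otimes I_k,\qquad b=\frac{\mathbf 1\otimes f}{6L\,\|\mathbf 1_M\otimes f\|_X}.$$

Each row and column of $B_\eta$ has at most four nonzero entries. By König's edge-coloring theorem, $B_\eta$ is a sum of four signed partial permutation matrices. Both programs are therefore normalized.

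**A solution in $\Gamma_0$.** Place one unit of supply at every non-leaf vertex. Send the supply on one $u$–$v$ path to $u$, and that on the other to $v$. Each of $u,v$ now holds $L$ units and sends $L/2$ along each of its two remaining paths.

A flow of $L/2$ collects $L$ more units by the time it includes the next branching vertex. It then splits into three flows of $L/2$. Continuing to the leaves gives a signed arc vector $z$ with $B_0z=\mathbf 1$ and $\|z\|_\infty\le3L/2$. Hence

$$x=\frac{2\,z\otimes f}{3L\,\|\mathbf 1_M\otimes f\|_X}$$

satisfies $\|x\|_X\le1$ and $A_0x=b$.

**A certificate in $\Gamma_1$.** The component $W$ of $u$ has $2L-1$ vertices and no leaves, so $B_1^\top\mathbf 1_W=0$. Let $y=\mathbf 1_W\otimes g$ be a norming functional of $\mathbf 1_W\otimes f$. Then $A_1^\top y=0$, and $\langle b,y\rangle$ is the stated gap.

**Equality of colors.** Each matrix consists of $k$ disjoint copies, and $b$ is constant on each. Fix one copy, and measure distances in its row–column graph. The *type* of a row or column is its position along a subdivided arc, with one type for all branching vertices. Call the columns at leaves *defective*.

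At every other node, the multiset of weights and neighbor types depends only on the node's type. Count the row and column updates as separate half-rounds. By induction, after $s$ half-rounds, a node at distance at least $s$ from all defective columns has a color determined by its type. This color is the same in both graphs.

The graphs differ only at the rows $u,v$ and the four columns entering them. The rewiring preserves weights and types. These six nodes are at distance at least $2JL-2$ from the defective columns in both graphs. So, for $s\le2JL-1$, the rewiring only replaces neighbors by others of the same color in the update at half-round $s$. A second induction shows that all colors agree through these half-rounds, which include $JL-1$ full rounds. ∎

### C.3 Hardy Constants and Repeated Vectors

Define

$$\delta_X(M)=\sup_{f\ne0}\frac{\|\mathbf 1_M\otimes f\|_X}{M\|f\|_X}.$$

This function is at most $1$ and is submultiplicative in $M$.

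**Lemma 7.** *We have $h(X)\le\sum_{j\ge1}\delta_X(2^j)$. If $h(X^*)\ge2r$ for an integer $r\ge1$, then some nonzero $f$ satisfies $\|\mathbf 1_{2^r}\otimes f\|_X\le2\|f\|_X$.*

*Proof.* Since $|H_nx|\le H_nx^\downarrow$, it suffices to consider nonnegative decreasing $x$. Then

$$(H_nx)_k=\int_0^1x_{\lceil sk\rceil}\,ds\le\sum_{j\ge1}2^{-j}x_{\lceil k/2^j\rceil}.$$

The vector $(x_{\lceil k/2^j\rceil})_{k\le n}$ is a rearranged part of $\mathbf 1_{2^j}\otimes x$. This proves the first assertion.

If $\delta_{X^*}(2^r)\le1/2$, then $h(X^*)\le\sum_{j\ge1}2^{-\lfloor j/r\rfloor}=2r-1$. Under the hypothesis, there is therefore a $g$ with $\|g\|_{X^*}=1$ and $\|\mathbf 1_{2^r}\otimes g\|_{X^*}>2^{r-1}$. Choose a norming vector $\mathbf 1_{2^r}\otimes f$ of $X$-norm $1$. Then $\|f\|_X\ge\langle f,g\rangle>1/2$. ∎

### C.4 Completing the Proofs

*Proof of Theorem 2.* For part 1, use Lemma 6 with $J=1$, $L=T+1$ and $f=(1)$. Since $6L\le4(2L-1)$, the gap is at least $1/(24L)$. The error is thus at least $1/(48(T+1))\ge1/(96T)$.

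For part 2, first suppose $h(X^*)\ge4T+4$. Take $f$ from Lemma 7 with $r=2T+2$. Apply Lemma 6 with $J=T$ and $L=2$. The depth is $2T-1\ge T$. Since $4\cdot3^T\le2^r$, the gap is at least $1/24$.

If instead $h(X)\ge4T+8$, apply this construction to $X^*$ at depth $T+1$. Lemma 5 gives a pair for $X$ of depth $T$ and gap at least $1/96$. In both cases the error is at least $1/192$. Theorem 1 supplies the upper bound in the dichotomy. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1 and $E_T\le1/2$.

For the lower bound, take $f=(1)$, $J=\lfloor\min\{p,T\}\rfloor$ and $L=\lceil(T+1)/J\rceil$. Then $2\le L\le2T/J$ and $JL-1\ge T$. Lemma 6 gives a gap of at least

$$\frac{3^{-J/p}}{12L}\ge\frac{J}{72T}\ge\frac{\min\{p,T\}}{144T}.$$

Apply the same construction to $\ell_{p'}$ at depth $T+1$, and then apply Lemma 5. This gives a pair for $\ell_p$ with gap at least $\min\{p',T\}/(1152T)$. The result follows because $pp'=p+p'\le2\max\{p,p'\}$. ∎

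## D Proof of Theorem 4

### D.1 Upper Bounds

The first case follows from Theorem 1, and the last is trivial.

For the other two, we use the martingale cotype inequality (Pisier, 1975). For $1<s<\infty$ and $r=\max(2,s)$, the successive differences $d_t$ of conditional expectations of a vector $z$ along any filtration satisfy

$$\Big(\sum_t\|d_t\|_s^r\Big)^{1/r}\le C_s\|z\|_s.$$

By Hölder's inequality, $\sum_{t<T}\|d_t\|_s\le C_sT^{1-1/r}\|z\|_s$.

Each summand in (8) is at most $2\|\Delta_ty\|_{q'}$, and also at most $2\|D_tx\|_p$. Use $s=q'$ in the second case of the theorem and $s=p$ in the third. Lemma 2 gives the upper bounds.

### D.2 A Chain Construction

Given $\varphi_1,\dots,\varphi_T\in\mathbb R^n$ and $\psi_1,\dots,\psi_{T+1}\in\mathbb R^m$, put $\varphi_0=0$ and

$$A_\eta=\sum_{t=1}^T\psi_t(\varphi_t-\varphi_{t-1})^\top-\eta\,\psi_{T+1}\varphi_T^\top,\qquad\eta\in\{0,1\}. \tag{9}$$

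Suppose $\|A_\eta\|_{X\to Y}\le C$. Suppose also that $\|x\|_X\le1$ and $\|y\|_{Y^*}\le1$, with $\langle\varphi_t,x\rangle=a>0$ and $\langle\psi_t,y\rangle=g>0$ for all $t\ge1$. For $b=a\psi_1$, telescoping gives

$$A_0x=b,\qquad A_1^\top y=0,\qquad\langle b,y\rangle=ag. \tag{10}$$

Call a sequence of vectors a *difference sequence* if there are successively finer partitions, starting with the trivial one, such that the $t$-th vector is constant on the cells of partition $t$ and sums to zero on each cell of partition $t-1$.

**Lemma 8.** *If $(\varphi_t)$ and $(\psi_t)$ are difference sequences, then the programs $(A_\eta/C,b/C)$ form a hard pair of depth $T$ and gap $ag/C$.*

*Proof.* Let $t\le T$. A vector $u$ constant on the cells of column partition $t-1$ is orthogonal to $\varphi_s$ for $s\ge t$. Thus $A_\eta u$ is independent of $\eta$ and lies in the span of $\psi_1,\dots,\psi_t$.

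Likewise, let $v$ be constant on the cells of row partition $t$. Then $A_\eta^\top v$ is independent of $\eta$ and lies in the span of $\varphi_1,\dots,\varphi_t$.

Apply these facts to indicators of color classes. By induction, $\rho_t$ and $\chi_t$ are independent of $\eta$ and constant on the cells of the respective partitions $t$. The remaining requirements follow from (10). ∎

### D.3 Lower Bounds

For $u\in\mathbb R^n$, put $\alpha_t=\langle\varphi_t,u\rangle$, with $\alpha_0=\alpha_{T+1}=0$. Write $\nabla u=(\alpha_t-\alpha_{t-1})_{t=1}^{T+1}$. These are the coefficients of $A_1u$ in the vectors $\psi_t$, and $A_0u$ omits the last one.

Let $\omega_t$ denote the coordinate functions on a sign cube. We use Khintchine's inequality: for $1\le s<\infty$, the quantity $(\mathbb E|\sum c_t\omega_t|^s)^{1/s}$ is comparable to $\|c\|_2$, with constants depending only on $s$.

We use two column systems.

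- **(C1) $p=1$.** Take $n=2^T$, $S_t=\{1,\dots,2^{T-t}\}$ and $\varphi_t=\mathbf 1_{S_t}-\mathbf 1_{S_{t-1}\setminus S_t}$. At each coordinate, the values $\varphi_t$ either all equal $1$ or have the form $1,\dots,1,-1,0,\dots,0$. Hence $\|\nabla u\|_1\le4\|u\|_1$. The point $x=e_1$ gives $a=1$.
- **(C2) $1<p\le\infty$.** On the cube with $n=2^T$ points, take $\varphi_t=n^{-1/p'}\omega_t$. Khintchine's inequality and duality give $\|\nabla u\|_2\le C_p\|u\|_p$. The point $x=n^{-1/p}\operatorname{sign}(\sum_t\omega_t)$ gives $a=T^{-1}\mathbb E|\sum_t\omega_t|\asymp T^{-1/2}$.

We use three row systems.

- **(R1) $1\le q\le2$.** Take $\psi_t=2^{-1/q}(e_{2t-1}-e_{2t})$, so that $\|\sum c_t\psi_t\|_q=\|c\|_q$. The point $y=(2T+2)^{-1/q'}\sum_t(e_{2t-1}-e_{2t})$ gives $g=(T+1)^{-1/q'}$.
- **(R2) $1\le q<\infty$.** On the cube with $m=2^{T+1}$ points, take $\psi_t=m^{-1/q}\omega_t$. Then $\|\sum c_t\psi_t\|_q\le C_q\|c\|_2$. The point $y=m^{-1/q'}\operatorname{sign}(\sum_t\omega_t)$ gives $g\asymp T^{-1/2}$.
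- **(R3) $q=\infty$.** On the same cube, take $\psi_t=\omega_t$, so that $\|\sum c_t\psi_t\|_\infty=\|c\|_1$. The unit vector $y$ at the all-ones point gives $g=1$.

Each system is a difference sequence for the partitions generated by its successive vectors. In each combination below, the stated estimates bound $\|A_\eta\|$ independently of $T$, so Lemma 8 applies.

| Orders | Systems | Order of the gap |
|---|---|---|
| $p>1,\ q<\infty$ | C2, R2 | $T^{-1}$ |
| $p=1,\ 1\le q\le2$ | C1, R1 | $T^{-1/q'}$ |
| $p=1,\ 2\le q<\infty$ | C1, R2 | $T^{-1/2}$ |
| $p=1,\ q=\infty$ | C1, R3 | $1$ |

Lemma 5 transfers the bound for $(1,p')$ to $(p,\infty)$. This covers all remaining cases. ∎

## E Proof of Theorem 5

**The depth bound.** By (4), $\|\mathbf 1_M\otimes f\|_\Lambda=\sqrt M\|f\|_\Lambda$. Using norming vectors of the same repeated form gives $\|\mathbf 1_M\otimes g\|_{\Lambda^*}=\sqrt M\|g\|_{\Lambda^*}$. By Lemma 7, both Hardy constants are at most $1+\sqrt2$. Theorem 1 gives $E_T(\Lambda)\le240/T$.

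**An adversary for $\ell_1$.** Allow the algorithm $K$ rounds, in each of which it requests $Au_t$ and then $A^\top v_t$. We build (9) adaptively, with $T=K$. Use $(K+1)2^K$ columns, forming a set $S_0$, and $K+1$ disjoint blocks of $K+1$ rows. Fix $b=\psi_1=e_1$ in the first block.

On receiving $u_t$, choose a vertex $\varphi_t$ of the polytope

$$\{\varphi\in[-1,1]^{S_{t-1}}:\langle\varphi,u_s\rangle=0\text{ for all }s\le t\},$$

extended by zero outside $S_{t-1}$. At most $K$ of its coordinates in $S_{t-1}$ differ from $\pm1$. After a possible sign change, the set $S_t=\{j:\varphi_t(j)=1\}$ has size at least $(|S_{t-1}|-K)/2$. Consequently $|S_K|+K\ge2^{-K}|S_0|=K+1$, so $S_K$ is nonempty.

On receiving $v_t$, choose $\psi_{t+1}$ in block $t+1$, orthogonal to $v_1,\dots,v_t$, with $\|\psi_{t+1}\|_1=1$.

Answer both requests of round $t$ using the matrix $\sum_{s\le t}\psi_s(\varphi_s-\varphi_{s-1})^\top$. By the orthogonality conditions, all answers are consistent with both final matrices $A_0$ and $A_1$.

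At each coordinate, the values $\varphi_t$ consist of ones, then at most one other number in $[-1,1]$, and then zeros. Hence $\|A_\eta\|_{\ell_1\to\ell_1}\le4$. Take $x=e_j$ for some $j\in S_K$, and $y=\sum_t\operatorname{sign}(\psi_t)$. Then (10) holds with $a=g=1$.

**Transfer to $\Lambda$.** Choose disjoint sets $Z_j$ of sizes $4^j$, one for each coordinate, and define

$$\iota c=\sum_j2^{-j}c_j\mathbf 1_{Z_j},\qquad(\pi z)_j=2^{-j}\sum_{i\in Z_j}z_i.$$

Then $\pi\iota=I$ and $\|\iota c\|_\Lambda\le\|c\|_1$. For any set $S$,

$$\|\pi\mathbf 1_S\|_1\le\sum_{j\ge1}2^{-j}\min\{4^j,|S|\}\le4\sqrt{|S|}.$$

Integrating over the level sets of $|z|$ gives $\|\pi z\|_1\le4\|z\|_\Lambda$.

Use these maps on both the row and column spaces, and set

$$\tilde A_\eta=\iota A_\eta\pi/16,\qquad\tilde b=\iota b/16.$$

These programs are normalized for $\Lambda$. Their sizes and right-hand side depend only on $K$. The point $\iota x$ shows that the first has value $0$. The vector $\tilde y=\pi^\top y/4$ has dual norm at most $1$, satisfies $\tilde A_1^\top\tilde y=0$, and has $\langle\tilde b,\tilde y\rangle=1/64$. The second therefore has value at least $1/64$.

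Each product with $\tilde A_\eta$ or its transpose is simulated by one product with $A_\eta$ or its transpose. The adversary thus forces the same output on both programs, and the error on one of them is at least $1/128$.

Finally, a depth-$T$ SOCP-GNN with messages of dimension at most $w$ accesses $A$ through at most $2Tw$ such products. Taking $K=2Tw$ proves the last assertion. ∎
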